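# An integral test for the learning curves of binary classifiers under margin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noiseless binary classification with a horizon boundary and a geometric margin of exponent $\gamma>1$. For Hölder, Barron and convex-Lipschitz boundaries, García and Petersen proved lower bounds of order $n^{-\gamma/(\gamma+p)}$, where $p$ depends on the class. Their hard distribution changes with the sample size $n$. We determine exactly which lower bounds one fixed distribution can force at all large $n$. For Hölder exponents below one, the full rate can be forced. For Lipschitz, convex and Barron boundaries it cannot, and a non-increasing sequence can be forced if and only if an explicit series converges. For Lipschitz and convex boundaries this series is a sum of Sobolev capacities, and it changes form in dimensions three and five, respectively.

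## 1 Introduction

How slowly must a learner converge on a single classification problem with a margin? A minimax lower bound does not say, because it may use a new distribution for every sample size. Someone who keeps collecting data faces the same distribution throughout. To remain difficult, its boundary must hide information at all scales at once, and its regularity limits how much it can hide. We find this limit for each class studied by García and Petersen [GP25a].

### 1.1 Statistical framework

Let $d\ge2$ and $k:=d-1$. We write points of $\mathcal X:=[0,1]^d$ as $x=(z,x_d)$, and $\lambda$ denotes Lebesgue measure. A sample $S_n$ consists of $n$ independent points with law $\mu$, together with their labels under a classifier $h$. A *learner* is a sequence of measurable maps $A_n:(\mathcal X\times\{0,1\})^n\to L^2(\lambda)$. Its *learning curve* is
$$R_n:=\mathbb E\,\|A_n(S_n)-h\|_{L^2(\mu)}^2 .$$

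### 1.2 Conditions

Fix $\gamma>1$ and a class $\mathscr C$ of continuous functions $[0,1]^k\to[0,1]$. As in [GP25a], a pair $(b,\mu)$ is *admissible* if the following hold.

- **C1)** The classifier is $h=h_b:=\mathbb 1_{b(z)\le x_d}$, with $b\in\mathscr C$.
- **C2)** The measure $\mu$ has a bounded density.
- **C3)** We have $\sup_{\varepsilon>0}\varepsilon^{-\gamma}\mu(B^b_\varepsilon)<\infty$, where $B_\varepsilon^b$ is the closed Euclidean $\varepsilon$-neighborhood of the graph of $b$.

**Remark 1.** The constants in C2) and C3) depend on the pair. Consequently, for each class below, the minimax risk over all admissible pairs equals $1/4$ for every $n$.

To see this, perturb a baseline by $N$ disjoint bumps of very small height, as in the first level of Construction 2. This gives $N$ sets that can be labeled arbitrarily by boundaries staying at positive distance from them. Give each set mass $1/N$ and a random label. Every learner then has average risk at least $\frac14(1-1/N)^n$, and $N$ is arbitrary. On the other hand, the constant estimator $1/2$ has risk $1/4$.

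For this family it is therefore natural to fix the pair before letting $n$ grow. We call a positive non-increasing sequence $(r_n)$ **unavoidable** for $\mathscr C$ if for every learner there is an admissible pair with
$$\liminf_{n\to\infty}R_n/r_n>0 .$$

### 1.3 Function classes

All boundaries take values in $[0,1]$. To each class we attach an exponent $p$.

- **Hölder functions.** The class $\mathcal H_\alpha$, $0<\alpha\le1$, consists of the $\alpha$-Hölder functions. Here $p:=k$.
- **Barron functions.** The class $\mathcal B_C$ consists of the functions $c_0+\int(e^{\mathrm iz\cdot\xi}-1)F(\xi)\,d\xi$ with $|c_0|\le C$ and $\int\|\xi\|_1|F(\xi)|\,d\xi\le C$. Here $p:=2k/(k+2)$.
- **Convex-Lipschitz functions.** The class $\mathcal C$ consists of the convex Lipschitz functions. Here $p:=k/2$.

We put $m:=1$ for $\mathcal H_1$ and $m:=2$ for $\mathcal C$, so that $p=k/m$. For these two classes we define the gauge
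$$\kappa(\theta):=\begin{cases}\theta^{2/p},&p<2,\\ \theta/\log(e+1/\theta),&p=2,\\ \theta,&p>2,\end{cases}\tag{1}$$
with $\kappa(0):=0$. For $\mathcal B_C$ we set $\kappa(\theta):=\theta^{1/p}$. In all three cases,
$$T^{1/2}\kappa(\theta)\le\kappa(T\theta)\le T^4\kappa(\theta)\qquad(T\ge1).\tag{2}$$
For the gauge (1), the factor $T^{1/2}$ can be replaced by $T$.

### 1.4 Previous works and our contribution

The lower bounds of [GP25a] have order $n^{-\gamma/(\gamma+p)}$. The upper bounds they are compared with there are $(\log^3n/n)^{\alpha\gamma/(\alpha\gamma+k)}$ for Hölder boundaries [KOK21] and $n^{-\gamma/(\gamma+2)}\log n$ for Barron boundaries [GP25b]. Minimax rates without a margin were studied in [PV21].

Lower bounds for a fixed distribution have been developed in other models [AL98, AGK00, A02], and are central to universal learning [BHMHY21]. They typically hold along a subsequence of sample sizes. Brown, Low and Zhao [BLZ97] showed that a nonparametric estimator can beat the minimax rate at every fixed parameter. Kerkyacharian and Picard [KP93] described the densities on which linear estimators attain a given rate.

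We give a necessary and sufficient condition for a lower bound to hold at all large sample sizes, against all learners. We know of no earlier condition of this kind for the present classes. For the sequences $(n\log^an)^{-\gamma/(\gamma+p)}$ it reads as follows.

- For $\mathcal B_C$, the sequence is unavoidable exactly when $a>2(d-1)/(d+1)$.
- For $\mathcal H_\alpha$ with $\alpha<1$, it is unavoidable exactly when $a\ge0$. Thus one distribution forces the rate of [GP25a] at all large $n$. The gap to [KOK21] noted in that paper comes from the upper bound.
- For $\mathcal H_1$, it is unavoidable exactly when $a>\min\{1,(d-1)/2\}$.
- For $\mathcal C$, it is unavoidable exactly when $a>\min\{1,(d-1)/4\}$.

## 2 Main results

Our lower bounds use a random boundary with infinitely many layers of perturbations. We describe it first, and then state the general lower bound that it yields.

**Construction 2.** Take powers of two $M_1<M_2<\cdots$, heights $\tau_i>0$ with $\tau_{i+1}\le\tau_i/8$, and masses $w_i>0$ with $w_1\le1/2$ and $w_{i+1}\le w_i/2$. Let $b_0$ be smooth, with values in $[2\tau_1,3/4-2\tau_1]$.

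- **Nested partitions.** Level $i$ divides $[0,1]^k$ into $M_i^k$ equal cubes. Each cube $Q$ carries a smooth function $\varphi_Q$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on a subcube $P_Q$. It also carries an independent uniform sign $\omega_Q$.

- **Boundary.** A given rule declares each cube $Q$ of level $i$ *active* or not, using only $b_{i-1}|_Q$. Put
$$b_i:=b_{i-1}+\tau_i\sum_{Q\text{ active of level }i}\omega_Q\varphi_Q,\qquad b:=\lim_i b_i .$$

- **Marginal.** For $Q$ of level $i$, let
$$E_Q:=\{x: z\in P_Q,\ |x_d-b_{i-1}(z)|\le\tau_i/4\}.$$
To sample from $\mu$, pick at most one cube, each cube of level $i$ having probability $w_iM_i^{-k}$. If an active cube $Q$ is picked, draw $x$ uniformly from $E_Q$. Otherwise draw $x$ uniformly from $\{x_d\ge7/8\}$.

Since $\|b-b_i\|_\infty\le\tau_i/7$, the label on $E_Q$ is $(1-\omega_Q)/2$ whenever $Q$ is active.

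**Theorem 3.** *Let $q\in\mathbb N$ and $n_i:=2^{qi}$, and assume $16n_iw_i\le M_i^k$ for all $i\geq 1$. Suppose that, with positive probability, at least half of the cubes of every level are active. Then for every learner there is a choice of signs such that, for all large $i$,*
$$R_n\ge w_i/256\qquad\text{whenever } n_{i-1}<n\le n_i .$$

Suitable parameters in Theorem 3 produce every unavoidable sequence. This is our main result.

**Theorem 4.** *Let $\gamma>1$, let $(r_n)$ be positive and non-increasing, and put $\theta_n:=n\,r_n^{1+p/\gamma}$.*

*(a) For $\mathcal H_\alpha$ with $\alpha<1$, the sequence $(r_n)$ is unavoidable if and only if $\sup_n\theta_n<\infty$.*

*(b) For $\mathcal H_1$, $\mathcal B_C$ and $\mathcal C$, it is unavoidable if and only if*
$$\sum_{n=1}^\infty\frac{\kappa(\theta_n)}{n}<\infty .\tag{3}$$
*Moreover, each of these three classes has a learner that satisfies, for every admissible pair,*
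$$\sum_{i=0}^\infty\ \max_{2^i\le n<2^{i+1}}\kappa\big(nR_n^{1+p/\gamma}\big)<\infty .\tag{4}$$

The gauge (1) is a capacity. Suppose we move a function by $\varepsilon$ at $N$ evenly spread points, keep it fixed on a grid between them, and keep its $m$-th derivatives bounded. The least possible cost in the energy $\int|\nabla^m\cdot|^2$ is of order $\kappa(N\varepsilon^p)$. A fixed boundary has only finite energy to divide among the scales.

The lower bound spends this energy as cheaply as possible. The upper bound charges the learner's mistakes to it. For a convex boundary, whose energy may be infinite, we charge them to its Moreau envelope.

**Corollary 5.** *Let $\mathscr C$ be $\mathcal H_1$, $\mathcal B_C$ or $\mathcal C$. The sequences below are understood for large $n$.*

*i) The sequence $(n\log^an)^{-\gamma/(\gamma+p)}$ is unavoidable if and only if $a>p$ for $\mathcal B_C$, and if and only if $a>\min\{1,p/2\}$ for $\mathcal H_1$ and $\mathcal C$.*

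*ii) For $\mathcal H_1$ and $\mathcal C$, consider $\big(n\log n\,(\log\log n)^a\big)^{-\gamma/(\gamma+p)}$. In the critical dimension, which is $d=3$ for $\mathcal H_1$ and $d=5$ for $\mathcal C$, it is unavoidable if and only if $a>0$. In higher dimensions it is unavoidable if and only if $a>1$.*

*iii) Some learner has $R_n=o(n^{-\gamma/(\gamma+p)})$ for every admissible pair. However, for every learner and every positive sequence $a_n\to0$, some admissible pair has $R_n\ge a_nn^{-\gamma/(\gamma+p)}$ infinitely often.*

**Remark 6.** The results have the following limitations.

1. The labels are noiseless and $\gamma>1$. For Lipschitz boundaries and bounded densities, C3) is automatic when $\gamma\le1$. We make no claim in that range.
2. The learners may use $\gamma$ and the class, although not the constants of the pair. Those in (4) are not computationally efficient.

**Remark 7.** One level of Construction 2 is a bump family like that of [GP25a], and superposing infinitely many such families is the method of [AGK00, A02]. Removing side information by weighted majority [LW94] follows an idea of Auer and Long [AuL99]. Kimber and Long [KL95] used energy as a potential for online learning in one variable. The passage from a convex set to a smooth parallel set goes back to the entropy estimates of Dudley [D74] and Bronshtein [B76]. The capacity estimates are classical [AH96]. Lemma 11 uses Maurey's sampling method; see [PV21, MSX22] for related entropy bounds.

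## Appendix A. Auxiliary results

Implicit constants never depend on sample sizes, levels, signs or data.

An *advised predictor* is a deterministic procedure that chooses a classifier in round $t$ and then sees $(x_t,y_t)$. At any moment it may read further bits of a binary string, the *advice*. For fixed advice, its predictions must be Borel functions of the data. Its *cost* is the number of mistakes plus the number of bits read. An integer $a$ is transmitted by a prefix code with $O(\log(2+|a|))$ bits.

**Lemma 8.** *For every advised predictor there is a learner with*
$$nR_n\le5\,\mathbb E[\text{cost of the first $n$ rounds}]+3 .$$
*The advice may depend on the pair and on the data.*

*Proof.* For each finite string $s$, run the predictor with advice $s$, predicting $0$ once the advice is exhausted or invalid. Give this expert weight $2^{-2|s|-1}$. These weights sum to one. Predict by weighted majority, and halve the weight of every expert that errs.

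Each mistake of the majority multiplies the total weight by at most $3/4$. If the majority makes $L$ mistakes and expert $s$ makes $L_s$, then $2^{-2|s|-1-L_s}\le(3/4)^L$. Hence $L\le5(|s|+L_s)+3$, simultaneously for all $s$. Let $A_n$ be the average of the first $n$ majority classifiers. By convexity and independence, $nR_n\le\mathbb EL$. ∎

**Lemma 9.** *Let $U\subset\mathbb R^k$ be a cube, and let $G_j$ be the set of vertices of its partition into $N=2^{jk}$ equal cubes. Let $m\in\{1,2\}$, $p=k/m$, and let $\kappa$ be as in (1). If $\|\nabla^mv\|_\infty\le L$ and $|v|\le L\delta$ on $G_j$, then*
$$\|v\|_\infty^2\lesssim\delta^2\Big(1+\frac{N\|\nabla^mv\|_2^2}{\kappa(N\delta^p)}\Big),$$
*with a constant depending only on $U$ and $L$.*

*Proof.* Fix a cube $Q$ of the partition. The averaged Taylor formula [BS08, Section 4.2] gives a polynomial $\Pi$ of degree less than $m$ with
$$|v(u)-\Pi(u)|\lesssim\int_Q|\nabla^mv(y)|\,|u-y|^{m-k}\,dy\qquad(u\in Q).$$
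The region $|u-y|\le\delta^{1/m}$ contributes $O(\delta)$. By Cauchy–Schwarz, the rest contributes at most $I^{1/2}\|\nabla^mv\|_2$, where
$$I:=\int_{\delta^{1/m}<|y|\le\operatorname{diam}Q}|y|^{2m-2k}dy\lesssim\begin{cases}N^{1-2/p},&p<2,\\ \log\big(e+1/(N\delta^p)\big),&p=2,\\ \delta^{2-p},&p>2.\end{cases}$$
In each case the right side equals $N\delta^2/\kappa(N\delta^p)$. Since $\Pi$ is affine, $|\Pi|$ is largest at a vertex of $Q$. Therefore $\sup_Q|v|\le L\delta+2\sup_Q|v-\Pi|$, which proves the claim. ∎

**Lemma 10.** *Let $W$ be continuous and concave on a cube $U$, and let $\eta>0$. There is a set $P\subset U$ of at most $(40k+1)^k$ points with the following property. If $\widetilde W$ is continuous and concave on $U$ and $|\widetilde W-W|\le\eta$ on $P$, then $|\max\widetilde W-\max W|\le4\eta$.*

*Proof.* Assume $\max W=W(u_0)=0$. Let $\Sigma$ be a simplex of maximal volume in $\{W\ge-\eta\}$. Choose affine coordinates in which $\Sigma=\operatorname{conv}(0,e_1,\dots,e_k)$.

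Replacing $e_l$ by $u$ multiplies the volume by $|u_l|$, so $\{W\ge-\eta\}\subset[-1,1]^k$. If $W(u)\ge-4\eta$, then $W((u+3u_0)/4)\ge-\eta$. Hence $\{W\ge-4\eta\}\subset[-7,7]^k$. Put
$$P:=U\cap[-10,10]^k\cap\tfrac1{2k}\mathbb Z^k .$$
Every translate of $\Sigma/2$ contains a point of this lattice.

The vertices of $\Sigma$ belong to $P$, so $\widetilde W\ge-2\eta$ on $\Sigma$. In particular, $\max\widetilde W\ge-2\eta$.

Let $u$ maximize $\widetilde W$. Suppose $\|u\|_\infty\ge18$, and let $u'$ be the point of the segment $[0,u]$ with $\|u'\|_\infty=18$. Then $(u'+\Sigma)/2$ contains some $v\in P$ with $\|v\|_\infty>7$. Concavity gives $\widetilde W(v)\ge-2\eta$, whereas $W(v)<-4\eta$. This is a contradiction.

Thus $\|u\|_\infty<18$, and $(u+\Sigma)/2$ contains some $v\in P$. It follows that $\eta\ge\widetilde W(v)\ge(\widetilde W(u)-2\eta)/2$, so $\max\widetilde W\le4\eta$. ∎

Let $\mathcal T_j$ be the set of trigonometric polynomials $\sum_{\|\nu\|_\infty<2^j}c_\nu e^{\mathrm i\nu\cdot z}$ with $\sum|c_\nu|\le1$.

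**Lemma 11.** *Let $D=2^{jk}$ and let $M\in\{1,\dots,D\}$. In the uniform norm, $\mathcal T_j$ has a net of radius $O(\rho)$ and log-cardinality $O(M\log(eD/M))$, where $\rho:=M^{-1/2}(D/M)^{1/(8k)}$.*

*Proof.* By Bernstein's inequality, there is a grid $G$ of $O(D)$ points on which the maximum norm of such polynomials is equivalent to their uniform norm.

Each $f\in\mathcal T_j$ is a convex combination of $0$, $\pm2e^{\mathrm i\nu\cdot z}$ and $\pm2\mathrm ie^{\mathrm i\nu\cdot z}$. Let $\bar f$ be the average of $M$ independent draws from this combination. Hoeffding's inequality gives $\mathbb E|f(u)-\bar f(u)|^{8k}\lesssim M^{-4k}$. Hence some realization satisfies
$$\sum_{u\in G}|f(u)-\bar f(u)|^{8k}\lesssim M\rho^{8k}.$$
Round the real and imaginary parts of $(f-\bar f)/\rho$ on $G$ toward zero. The result is an integer vector of $\ell_1$-norm $O(M)$ in dimension $O(D)$. There are $\exp(O(M\log(eD/M)))$ possibilities for this vector and for $\bar f$. Two functions for which both agree are $O(\rho)$ apart. ∎

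## Appendix B. Proof of Theorem 3

Generate each observation from a picked cube, if any, and a uniform random seed, both independent of the signs. An observation coming from a cube $Q$ depends only on its seed and on the signs of $Q$ and of the cubes containing $Q$. Indeed, these signs determine whether $Q$ is active, the set $E_Q$, and the label.

Fix $n\in(n_{i-1},n_i]$. Call a cube of level $i$ *visited* if it contains a picked cube of level at least $i$. The expected number of visited cubes is at most $2nw_i\le M_i^k/8$. So the event $\mathcal V$ that at most $M_i^k/4$ cubes are visited has probability at least $1/2$. This event is independent of the signs.

Let $\mathcal A_i$ be the event that at least half of the cubes of level $i$ are active. It depends only on the signs of earlier levels.

Condition on the picks, the seeds, and all signs except those of the unvisited cubes of level $i$. This fixes the sample, the estimator $\hat h$, and the sets $E_Q$ of level $i$. On $\mathcal V\cap\mathcal A_i$, at least $M_i^k/4$ cubes of this level are active and unvisited.

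Since $\hat h^2+(1-\hat h)^2\ge1/2$, each such cube contributes at least $w_iM_i^{-k}/4$ to the loss for at least one of its two signs. Hoeffding's inequality yields
$$\mathbb P\big(\mathcal V\cap\mathcal A_i\cap\{\|\hat h-h_b\|^2_{L^2(\mu)}<w_i/64\}\big)\le e^{-M_i^k/32}.$$

Suppose a choice of signs has $R_n<w_i/256$. By Markov's inequality, its loss is below $w_i/64$ with probability at least $3/4$. Hence this happens together with $\mathcal V$ with probability at least $1/4$. It follows that
$$\mathbb P_\omega\big(\mathcal A_i\cap\{R_n<w_i/256\}\big)\le4e^{-M_i^k/32}.$$
Because $M_i\ge2^{i-1}$, we have $\sum_in_ie^{-M_i^k/32}<\infty$. By the Borel–Cantelli lemma, almost every choice of signs in $\bigcap_i\mathcal A_i$ has the required property. This intersection has positive probability by assumption. ∎

## Appendix C. Proof of Theorem 4

By (2), the bound (4) implies that (3) is necessary. We first choose the parameters common to all lower bounds, and then treat each class.

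Let $(r_n)$ satisfy the condition in (a) or (b), and let $n_i=2^{qi}$. In case (b), monotonicity gives $\theta_{n_i}\le2\theta_n$ for $n_i/2<n\le n_i$, so $\sum_i\kappa(\theta_{n_i})<\infty$. In both cases, after multiplying $(r_n)$ by a constant, we may assume $\theta_{n_i}\le1$.

Put $t_i:=1$ in case (a). In case (b), put
$$t_i:=\max\Big\{2^{-i},\ \sup_{l\ge1}2^{-|i-l|}\theta_{n_l}\Big\}.$$
Then $2^{-i}\le t_i\le1$ and $1/2\le t_{i+1}/t_i\le2$. In case (b), (2) gives $\sum_i\kappa(t_i)<\infty$. Define
$$\varepsilon_i:=(t_i/n_i)^{1/(\gamma+p)},\qquad w_i:=2^{-k-4}\varepsilon_i^\gamma,$$
and let $M_i$ be the largest power of two with
$$M_i^k\le n_i\varepsilon_i^\gamma=t_i\varepsilon_i^{-p}.\tag{5}$$
Set $\tau_i:=c\varepsilon_i^\alpha$ in case (a) and $\tau_i:=c\varepsilon_i$ in case (b). We fix $q$ so large that
$$M_1\geq 1,\qquad M_{i+1}\ge32M_i,\qquad\tau_{i+1}\le\tau_i/8,\qquad\sum_i2^i\varepsilon_i^{\gamma-1}<\infty .$$
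The small constant $c>0$ is chosen afterwards. Estimates that display $c$ have implicit constants independent of it.

We have $16n_iw_i\le M_i^k$. Also, $r_n\le\varepsilon_{i-1}^\gamma\lesssim w_i$ for $n>n_{i-1}$ and $i\geq2$.

Fix a smooth $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^k$ and equal to $1$ on $[-\frac14,\frac14]^k$. Let $L_i:=\lfloor k^{-1}\log_2(1/t_i)\rfloor$. For a cube $Q$ of level $i$ with center $z_Q$, put
$$\varphi_Q(z):=\frac1{|O_i|}\sum_{l\in O_i}\psi\big(2^lM_i(z-z_Q)\big),\tag{6}$$
where $O_i\subset\{0,\dots,L_i\}$ is specified below. We may take $P_Q$ of volume $\gtrsim t_iM_i^{-k}$. Level $i$ then contributes $O(w_i/(t_i\tau_i))=O(2^i\varepsilon_i^{\gamma-1})$ to the density. This proves C2).

In every case we shall have
$$\operatorname{Lip}(b_i)\lesssim\tau_i/\varepsilon_i.\tag{7}$$
For $x\in E_Q$ with $Q$ active of level $i$, and any $z'$,
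$$|x_d-b(z')|\ge\tau_i/2-\operatorname{Lip}(b_i)|z-z'| .$$
So (7) places $E_Q$ at distance $\gtrsim\varepsilon_i$ from the graph. The slab $\{x_d\ge7/8\}$ is at distance at least $1/8$. Summing the geometrically decreasing masses $w_i$ proves C3).

To apply Theorem 3, it remains to check in each case that $b\in\mathscr C$, that (7) holds, and that enough cubes are active.

### C.1 Hölder class with exponent below one

**Lower bound.** Take $b_0\equiv1/2$ and $O_i=\{0\}$, and let all cubes be active. By (5),
$$\operatorname{Lip}(b_i)\lesssim\sum_{l\le i}\varepsilon_l^{\alpha-1}\lesssim\varepsilon_i^{\alpha-1},$$
which is (7). Hence $|b(z)-b(z')|\lesssim\varepsilon_i^{\alpha-1}|z-z'|+\varepsilon_i^\alpha$ for every $i$. Choosing $\varepsilon_i\asymp|z-z'|$ shows that $b\in\mathcal H_\alpha$.

**Upper bound.** Divide $\mathcal X$ into $O(\varepsilon^{-k})$ vertical columns over cubes of diameter at most $\varepsilon$. At $x$, predict the label of the lowest sample point above $x$ in its column. Predict $1$ if there is none.

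Consider $n+1$ independent points. In each column, list their labels from bottom to top and append a $1$. The number of leave-one-out mistakes equals the number of changes in these lists.

If a point outside $B_\varepsilon^b$ has label $1$, then the horizontal slice of the column through it misses the graph. All higher points of the column therefore have label $1$. So every change from $1$ to $0$ starts at a point of $B_\varepsilon^b$. By exchangeability,
$$R_n\le2\mu(B_\varepsilon^b)+O(\varepsilon^{-k}/n).$$
Taking $\varepsilon=n^{-1/(\gamma+k)}$ gives $R_n\lesssim n^{-\gamma/(\gamma+k)}$. This proves (a). ∎

### C.2 Barron class

**Lower bound.** Take $b_0\equiv\min\{1,C\}/2$ and $O_i=\{0\}$, and let all cubes be active. Let $v_i:=\sum_Q\omega_Q\varphi_Q$, summed over level $i$. Its derivatives of order $l$ have $L^2$-norm $O(M_i^l)$. By Cauchy–Schwarz and Plancherel,
$$\int|\xi||\hat v_i|\,d\xi\le\Big(\int\frac{|\xi|^2\,d\xi}{(1+|\xi|/M_i)^{2k+4}}\Big)^{1/2}\Big(\int(1+|\xi|/M_i)^{2k+4}|\hat v_i|^2d\xi\Big)^{1/2}\lesssim M_i^{1+k/2}.$$
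Since $1+k/2=k/p$, (5) bounds the first Fourier moment of $b-b_0$ by $O(c\sum_it_i^{1/p})$. For small $c$, the function $b$ and all $b_i$ belong to $\mathcal B_C$. They are then $C$-Lipschitz, which gives (7).

**Upper bound.** Let $b\in\mathcal B_C$. Take a smooth $\chi$ supported in $(-\pi,\pi)^k$ and equal to $1$ on $[0,1]^k$. The Fourier coefficients of $\chi(z)(e^{\mathrm i\xi\cdot z}-1)$ are proportional to $\hat\chi(\nu-\xi)-\hat\chi(\nu)$. Their absolute sum with weights $1+|\nu|$ is $O(|\xi|)$, by the mean value theorem for $|\xi|\le1$ and by rapid decay otherwise. Thus, on the cube,
$$b=\sum_{j\ge0}f_j,\qquad f_j\in2^{-j}\beta_j\mathcal T_j,\qquad\sum_j\beta_j<\infty .$$
Enlarging the $\beta_j$, we may assume that they are positive and satisfy $\beta_j\le2^{|j-J|/4}\beta_J$ for all $j,J$.

Fix $J$. We choose a net for each $\mathcal T_j$.

- For $j=J+t$ with $t\ge1$, apply Lemma 11 with $M=\lfloor2^{Jk}/t^3\rfloor$, or use $\{0\}$ if $M=0$. The radius is $O(2^{-Jk/2}t^22^{t/8})$ and the log-cardinality is $O(2^{Jk}/t^2)$.
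- For $j=J-t$ with $t\ge0$, apply Lemma 11 with $M=D$. Then shrink the radius by $2^{-(k+2)t}$, using the volume bound in dimension $O(D)$. The radius is $O(2^{-Jk/2}2^{-2t})$ and the log-cardinality is $O(2^{(J-t)k}(1+t))$.

Multiply these nets by $2^{-j+|j-J|/4}$ and by $\beta_J$ rounded up to a power of two. Add them and take real parts. It follows that $O(2^{Jk})$ bits of advice, including $J$ and this power of two, describe a function within $O(\beta_J2^{-Jk/p})$ of $b$.

Predict with the horizon function of this approximation. Lemma 8 and C3) give one learner such that, for all $J$,
$$nR_n\lesssim2^{Jk}+n\big(\beta_J2^{-Jk/p}\big)^\gamma .$$
Let $s_J:=2^{Jk(1+\gamma/p)}\beta_J^{-\gamma}$. The ratios $s_J/s_{J-1}$ are at least $2$ and are bounded above. For $s_{J-1}<n\le s_J$ we get $R_n\lesssim2^{Jk}/s_J$, and hence $\kappa(nR_n^{1+p/\gamma})\lesssim\beta_J$. Summing over $J$ proves (4). ∎

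### C.3 Lipschitz and convex-Lipschitz classes: lower bound

Let $b_0(z):=1/4+|z|^2/(4k)$, $u_i:=b_i-b_0$ and $\sigma:=1/(4k)$. In (6), take
$$O_i:=\begin{cases}\{0\},&p<2,\\ \{0,\dots,L_i\},&p=2,\\ \{L_i\},&p>2.\end{cases}$$
Declare a cube $Q$ of level $i$ active if $\sup_Q|\nabla^mu_{i-1}|\le\sigma$.

**Regularity.** By (5), $\varepsilon_i(2^{L_i}M_i)^m\le1$. Hence $\tau_i\|\nabla^m\varphi_Q\|_\infty\le\sigma$ for small $c$. Induction gives $\|\nabla^mu_i\|_\infty\le2\sigma$ for all $i$.

Since $u_i$ vanishes near the boundary of the unit cube, every $b_i$ is $1$-Lipschitz. For $m=2$ it is also convex, because $\nabla^2b_0=2\sigma I$. Thus $b\in\mathscr C$, and (7) holds.

**Energy.** The $m$-th derivatives of the summands in (6) have disjoint supports. Summing over level $i$ and using $\varepsilon_iM_i^m\le t_i^{1/p}$, we obtain
$$\tau_i^2\sum_Q\|\nabla^m\varphi_Q\|_2^2\lesssim c^2\,t_i^{2/p}\,|O_i|^{-2}\sum_{l\in O_i}2^{l(2m-k)}\lesssim c^2\kappa(t_i).$$
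The sequence $\nabla^mu_i$ is an $L^2$-valued martingale, and $\sum_i\kappa(t_i)<\infty$. For small $c$, Doob's inequality shows that with probability at least $1/2$,
$$\sup_i\|\nabla^mu_i\|_2^2\le\sigma^2/32.\tag{8}$$

**Active cubes.** On an inactive cube of level $i$, either $|\nabla^mu_{i-1}|\ge\sigma/2$ throughout, or $\nabla^mu_{i-1}$ oscillates by more than $\sigma/2$. Under (8), the first alternative holds for at most one eighth of the cubes.

For the second alternative, consider a summand of (6) from an earlier level $j$. It is supported in a cube of side $s=2^{-l}/M_j$, whose center is a vertex of the level-$i$ grid.

If $s\le1/M_i$, the summand meets only the $2^k$ cubes at that vertex. All such summands together affect a fraction at most $2^k\sum_{j<i}(M_j/M_i)^k<1/8$ of the cubes.

If $s\ge2/M_i$, the summand meets at most $(sM_i)^k$ cubes. On each of them its $m$-th derivative oscillates by $O(s^{-m-1}/M_i)$. Multiply by $\tau_j$, sum over the cubes of level $j$, and average over those of level $i$. Up to a constant, the result is at most
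$$\tau_jM_j^ks^{k-m-1}/M_i\le\tau_jM_j^{m+1}/M_i\le cM_j/M_i .$$
Here we used that either $s=1/M_j$, or $p\ge2$ and therefore $k\ge m+1$.

Now average over $l\in O_j$ and sum over $j<i$. The summands with $s\ge2/M_i$ have total mean oscillation $O(c)$. For small $c$, their oscillation exceeds $\sigma/2$ on at most one eighth of the cubes.

Under (8), therefore, at least $5/8$ of the cubes of every level are active. Theorem 3 shows that $(r_n)$ is unavoidable. ∎

### C.4 Lipschitz and convex-Lipschitz classes: upper bound

We construct an advised predictor. Its advice begins with an integer $K\ge\max\{1,\operatorname{Lip}(b)\}$.

**Step 1: a smooth parametrization.** We define a cube $U$, a set $\mathcal K_0$ of functions on $U$, and a map $\mathsf T$ such that $b=\mathsf Tg$ for some $g\in\mathcal K_0$.

For $\mathcal H_1$, let $U=[0,1]^k$, let $\mathcal K_0$ be the set of $K$-Lipschitz functions $U\to[0,1]$, and let $\mathsf T$ be the identity.

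For $\mathcal C$, let $U=[-K,K+1]^k$. Let $\mathcal K_0$ consist of the continuous functions $f:U\to[0,1+k(K+1)^2]$ for which both $f$ and $|u|^2/2-f$ are convex. These functions are $C^{1,1}$, with $0\preceq\nabla^2f\preceq I$. Put
$$\mathsf Tf(z):=\max_{u\in U}\big(f(u)-\tfrac12|u-z|^2\big),\qquad g(u):=\min_{z\in[0,1]^k}\big(b(z)+\tfrac12|u-z|^2\big).$$
Then $g\in\mathcal K_0$ and $\mathsf Tg\le b$. At each $z$, the function $b$ has a subgradient $y$ with $|y|\le K$. The minimum defining $g(z+y)$ is attained at $z$, so $\mathsf Tg=b$.

In both cases, $\mathcal K_0$ is convex, compact in $C(U)$ and bounded in $W^{m,\infty}(U)$. The functions $\mathsf Tf$, $f\in\mathcal K_0$, are uniformly Lipschitz.

**Step 2: queries.** The predictor maintains a closed convex set $\mathcal K\subset\mathcal K_0$ containing $g$, initially $\mathcal K_0$. Let $f$ be its element of least norm in the Hilbert space $H^m(U)$. The current classifier is $h_{\mathsf Tf}$.

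To *query* a finite set $P\subset U$ at precision $\delta$, the predictor reads integers $a_u$ such that
$$|g(u)-f(u)-a_u\delta|\le\delta\qquad(u\in P).$$
It restricts $\mathcal K$ to the functions that satisfy these inequalities in place of $g$. It then replaces $f$ by the new element $f'$ of least norm.

Call $\Delta:=\|f'\|_{H^m}^2-\|f\|_{H^m}^2$ the *gain* of the query. The projection inequality gives
$$\|f'-f\|_{H^m}^2\le\Delta.\tag{9}$$
The sum of all gains is at most $\|g\|_{H^m}^2$.

**Step 3: stages.** Block $i\ge0$ consists of the rounds $2^i\le t<2^{i+1}$. The predictor passes through stages $(i,j)$, starting with $(0,0)$ and increasing one index by one at a time. In stage $(i,j)$ it uses
$$N:=2^{jk},\qquad\delta:=(N/2^i)^{1/\gamma},\qquad\vartheta:=N\delta^p,$$
and all queries have precision $\delta$. The stage begins by querying the points of the grid $G_{j+1}$ of Lemma 9, one at a time.

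Throughout the stage, any two elements of $\mathcal K$ differ by $O(\delta)$ on $G_j$. In the first stage this follows from boundedness. In any later stage, the preceding one has queried $G_j$ at precision at most $2^{1/\gamma}\delta$.

We can therefore apply Lemma 9 to $f'-f$. Since $|f'(u)-f(u)|\ge(|a_u|-1)\delta$, (9) shows that every answer satisfies
$$a_u^2\le C_0\big(1+N\Delta/\kappa(\vartheta)\big),\tag{10}$$
where $C_0$ depends only on $d$, $\gamma$ and $K$. Put $A:=\sqrt{2C_0}$.

After a mistake at $(z,x_d)$, the predictor rounds the coordinates of $z$ down to multiples of $\delta$, obtaining $\bar z$. It then makes one query.

- For $\mathcal H_1$, it queries $\{\bar z\}$.
- For $\mathcal C$, it queries the set given by Lemma 10 for $W(u)=f(u)-|u-\bar z|^2/2$ and $\eta=(A+1)\delta$.

Because of the rounding, the predictor has countably many states and Borel transitions.

Call the mistake *large* if some answer has $|a_u|>A$, and *small* otherwise. By (10), a large mistake has gain at least $\kappa(\vartheta)/N$.

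For a small mistake, the function $f$ used for the prediction satisfies $|f-g|\le(A+1)\delta$ on the queried set. Hence $|\mathsf Tf(\bar z)-b(\bar z)|\le4(A+1)\delta$, by Lemma 10 in the convex case. Since $x_d$ lies between $\mathsf Tf(z)$ and $b(z)$, the point belongs to $B^b_{C_1\delta}$ for a constant $C_1$.

After $N$ large mistakes in stage $(i,j)$, the predictor passes to $(i,j+1)$. If the block ends before this happens, it passes to $(i+1,j)$. A stage may contain no rounds.

**Step 4: summing the capacities.** Let $j_i$, $N_i$ and $\vartheta_i$ refer to the last stage of block $i$, and let $\Delta_i$ be the total gain in that block. Since the block has $2^i$ rounds, $j_i\le i+1$.

If $j_i=j_{i-1}$, then $\vartheta_i=2^{-p/\gamma}\vartheta_{i-1}$. Otherwise stage $(i,j_i-1)$ contained its full number of large mistakes, and (2) gives $\kappa(\vartheta_i)\lesssim\Delta_i$. In either case,
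$$\kappa(\vartheta_i)\le2^{-p/\gamma}\kappa(\vartheta_{i-1})+O(\Delta_i).$$
Thus, for every data sequence,
$$\sum_i\big(\kappa(\vartheta_i)+\Delta_i\big)\lesssim1.\tag{11}$$

**Step 5: the cost of a block.** A stage has $O(N)$ grid queries and large mistakes, and each query has $O(1)$ points. By (10) and the concavity of the logarithm, their total cost is
$$O\big(N\log(e+\Delta_i/\kappa(\vartheta))\big).$$
Put $T_i:=\log(e+\Delta_i/\kappa(\vartheta_i))$. For the stage $(i,j_i-l)$, (2) bounds this cost by $O(2^{-lk}(1+l)N_iT_i)$. The sum over the block is $O(N_iT_i)$.

Each small mistake costs $O(1)$. Let $Z_{i,j}$ count the points of block $i$ in $B^b_{C_1\delta}$, where $\delta=(2^{jk}/2^i)^{1/\gamma}$. The block contains at most $Z_{i,j_i}$ small mistakes.

By C3), the binomial variable $Z_{i,j}$ has mean and variance at most $C_22^{jk}$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ gives $\mathbb E(Z_{i,j}-2C_22^{jk})_+\le1/4$. Summing over $j\le i+1$, we conclude that
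$$\mathbb E[\text{cost of block }i]\lesssim\mathbb E[N_iT_i]+i+1.\tag{12}$$

**Step 6: conclusion.** Put
$$\zeta:=\frac p{\gamma+p},\qquad\Phi(y):=\kappa(y^{1+p/\gamma}),\qquad Y_i:=2^{-i\zeta}N_iT_i .$$
Then $Y_i^{1+p/\gamma}=T_i^{1+p/\gamma}\vartheta_i$. By (2),
$$\Phi(Y_i)\le T_i^{4(1+p/\gamma)}\kappa(\vartheta_i)\lesssim\kappa(\vartheta_i)+\Delta_i .$$
So (11) gives $\sum_i\Phi(Y_i)\lesssim1$.

The ratio $\Phi(y)/y$ is non-decreasing, and $\Phi(2y)\lesssim\Phi(y)$. Hence $\Phi$ is comparable to the convex function $\int_0^y\Phi(s)\,ds/s$. By Jensen's inequality, the numbers $y_i:=\mathbb EY_i+(i+1)2^{-i\zeta}$ satisfy $\sum_i\Phi(y_i)<\infty$.

Lemma 8 and (12) provide a learner with
$$n^{\gamma/(\gamma+p)}R_n\lesssim\sum_{l\le i}2^{-(i-l)\zeta}y_l\qquad(2^i\le n<2^{i+1}).$$
A second application of Jensen's inequality gives, for the same $n$,
$$\kappa\big(nR_n^{1+p/\gamma}\big)=\Phi\big(n^{\gamma/(\gamma+p)}R_n\big)\lesssim\sum_{l\le i}2^{-(i-l)\zeta}\,\Phi(y_l).$$
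Summing over $i$ proves (4), and completes the proof of Theorem 4. ∎

## Appendix D. Proof of Corollary 5

In i) we have $\theta_n=(\log n)^{-a}$, and in ii) we have $\theta_n=(\log n)^{-1}(\log\log n)^{-a}$. Both statements follow by substitution in (3).

The first claim of iii) follows from (4). For the second, choose $n_1<n_2<\cdots$ so that $s_l:=a_{n_l}^{(1+p/\gamma)/2}$ satisfies $\sum_l\kappa(s_l)<\infty$. Define the non-increasing sequence
$$r_n:=\sup_{l:\,n_l\ge n}(s_l/n_l)^{\gamma/(\gamma+p)} .$$
By (2),
$$\sum_n\frac{\kappa(\theta_n)}n\le\sum_l\kappa(s_l)\sum_{n\le n_l}\frac{(n/n_l)^{1/2}}n\le2\sum_l\kappa(s_l)<\infty .$$
Theorem 4 gives a pair with $R_{n_l}\gtrsim a_{n_l}^{1/2}\,n_l^{-\gamma/(\gamma+p)}$ for all large $l$. Since $a_{n_l}\to0$, the claim follows. ∎
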